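# Generate-and-Prune Keeps $2^{\Theta(n\log^2 n)}$ Networks at Its Peak (and $\Theta(k/\log k)^k$ in Its Early Steps)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many comparator networks survive pruning in generate-and-prune, the method with which Codish, Cruz-Filipe, Frank and Schneider-Kamp determined the optimal size of a sorting network on nine inputs. For fixed $\varepsilon>0$ and $2\le k\le(\frac14-\varepsilon)n\log_2 n$, we show that the number of survivors with $n$ channels and $k$ comparators is $\Theta(k/\log k)^k$. In this range, subsumption therefore saves at most a constant factor per comparator over discarding isomorphic copies. The number is still $k^{\Theta(k)}$ for all large $k$ up to $(1-\varepsilon)n\log_2 n$. As a corollary, the method takes time and space $2^{\Theta(n\log^2n)}$. The lower bounds come from two approaches: one reconstructs certain networks from their smallest outputs, and the other shows that a fixed network rarely subsumes a random one.

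## 1 Introduction

A sorting network sorts $n$ values by a sequence of compare-and-exchange operations that is fixed in advance. The least number of comparators that suffices, $S(n)$, has order $n\log n$ [1], but its exact value is known only for small $n$. The cases $n\le8$ are classical [11].

In 2014, Codish, Cruz-Filipe, Frank and Schneider-Kamp [6] proved that $S(9)=25$ and $S(10)=29$. Their method, generate-and-prune, builds networks one comparator at a time. It discards a network when another one *subsumes* it, meaning that the outputs of the other network, suitably permuted, are among its own. The survivors with $n$ channels and $k$ comparators form a set $R^n_k$.

The method was later formalized [8], and its subsumption test was made much faster [9]. Harder [10] obtained $S(11)$ and $S(12)$ by a different algorithm, which also uses subsumption. For the optimal-depth problem, non-subsumed prefixes have been computed for two layers [3, 7] and for three [12].

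The cost of generate-and-prune is governed by the sizes of the sets $R^n_k$. The largest sizes reported in [6] are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\max_k\lvert R^n_k\rvert$ | 2 | 4 | 11 | 53 | 678 | 16,095 | 914,444 |

These numbers are tiny compared with the $36^{24}$ networks of size 24 on nine channels. How much does subsumption prune in general? The works above give computed values, and we know of no earlier asymptotic estimate of $|R^n_k|$ beyond the trivial bound $\binom n2^k$. Counting distinct output sets does not answer the question, because one good network can subsume very many others.

We prove that, for fixed $\varepsilon>0$,
$$|R^n_k|^{1/k}=\Theta(k/\log k)\qquad\text{for }2\le k\le(\tfrac14-\varepsilon)\,n\log n .$$
All logarithms are in base 2. The matching upper bound simply counts all networks up to isomorphism. We also prove that $\log|R^n_k|=\Theta(k\log k)$ for large $k\le(1-\varepsilon)n\log n$, which is almost up to the information-theoretic bound for sorting. The peak is $2^{\Theta(n\log^2n)}$. This exceeds every fixed power of $n!$, so asymptotically the number of survivors matters far more than the search for a permutation in each test.

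The same methods apply to depth. For fixed $d\ge2$ and even $n$, the number of non-subsumed $d$-layer prefixes is $n^{(d-2)n/2}$, up to a factor exponential in $n$. Thus the number is at most exponential for two layers and superexponential for three.

Section 2 fixes notation, and Section 3 proves the upper bound. Section 4 describes networks that can be subsumed only by near copies of themselves, and Section 5 builds enough of them to match the upper bound. Section 6 treats larger sizes and bounded depth. Section 7 draws the consequences for the algorithm, and Section 8 concludes.

## 2 Preliminaries on comparator networks

A *network* on $n$ channels is a sequence of comparators $(i,j)$ with $i\ne j$. Such a comparator puts the smaller of its two values on channel $i$ and the larger on channel $j$. The network is *standard* if $i<j$ in every comparator. Its *size* is the number of its comparators. It has *depth* at most $d$ if it splits into $d$ *layers*, each using every channel at most once.

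We consider binary inputs, and identify a binary vector with the set of channels that carry 1. The set of all outputs of $C$ is $\mathsf{outputs}(C)$. As in [6], $A$ *subsumes* $B$, written $A\preceq B$, if $\pi(\mathsf{outputs}(A))\subseteq\mathsf{outputs}(B)$ for some permutation $\pi$ of the channels. Every network can be untangled into a standard network with the same size, the same depth and, up to a permutation, the same outputs [11, Exercise 5.3.4.16]. We may therefore rename channels freely.

The set $R^n_0$ consists of the empty network. To obtain $R^n_{k+1}$, extend the members of $R^n_k$ by one standard comparator in all possible ways, and keep one representative of each $\preceq$-minimal class. Our lower bounds use only the following property, which is implicit in [6].

**Definition 1 (cover).** A *$k$-cover* is a set of $n$-channel networks of size at most $k$ such that every $n$-channel network of size $k$ is subsumed by one of them.

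**Lemma 1.** *The set $R^n_k$ is a $k$-cover.*

*Proof.* We use induction on $k$. Consider a network $B;g$ of size $k+1$, and take $A\in R^n_k$ with $\pi(\mathsf{outputs}(A))\subseteq\mathsf{outputs}(B)$. Then $A;\pi^{-1}(g)\preceq B;g$. Reversing the last comparator only permutes the outputs. So a standard extension of $A$ subsumes $B;g$, and a member of $R^n_{k+1}$ subsumes that extension. ∎

The comparators cut the channels into *wires*. Each comparator $g$ has two input wires, a minimum output $g^-$ and a maximum output $g^+$. When we treat a channel as a wire, we mean its last wire.

The *circuit* of a network records where each $g^-$ and $g^+$ leads. It forgets the channel numbers and the order in which the comparators are listed (compare [5]). Two $n$-channel networks with isomorphic circuits have the same outputs up to a permutation. Writing $E(n,k)$ for the number of isomorphism types of circuits with $n$ channels and $k$ comparators, we therefore have $|R^n_k|\le E(n,k)$.

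**Definition 2 (graded network).** A network is *graded* if its wires can be given *levels* $\ell$ as follows. The input wires of the network have level 0. The two inputs of each comparator $g$ have the same level $s$, called the level of $g$, and $\ell(g^+)=s$ and $\ell(g^-)=s+1$.

This resembles a Swiss-system tournament: only players with equally many losses meet. In a graded network of size $k$, the levels of the channels sum to $k$.

For a wire $u$ of any network, let $\mu(u)$ be the least number of ones in an input that puts 1 on $u$. For a channel $i$, this is the least size of an output containing $i$, so it depends only on the output set. The next lemma is Alekseev's argument for selection networks [2; 11, Section 5.3.4], together with its case of equality.

**Lemma 2.** *In a network of size $k$ we have $\prod_{i=1}^n\mu(i)\le2^k$. If equality holds, then the network is graded and $\mu(u)=2^{\ell(u)}$ for every wire $u$.*

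*Proof.* Let $g$ have inputs $a$ and $b$. Then $\mu(g^+)=\min(\mu(a),\mu(b))$. Taking the union of two inputs shows, by monotonicity, that $\mu(g^-)\le\mu(a)+\mu(b)$. Hence $\mu(g^+)\mu(g^-)\le2\mu(a)\mu(b)$, with equality only if $\mu(a)=\mu(b)$ and $\mu(g^-)=2\mu(a)$. The product starts at 1 and at most doubles at each comparator, which gives both claims. ∎

## 3 Counting networks up to isomorphism

We encode a network layer by layer, using the normal form of Cartier and Foata [4]. The encoding needs at most one channel name per comparator.

**Lemma 3.** *For all $n$ and all $k\ge2$, we have $E(n,k)\le(144\,k/\log k)^k$.*

*Proof.* Move each comparator to the earliest possible layer. Suppose that the network touches $m\le2k$ channels and that its first layer has $f\le m/2$ comparators. Rename the channels so that these are $(1,2),\ldots,(2f-1,2f)$.

Every later comparator shares a channel with a comparator in the preceding layer. Choose one such channel as its *anchor*, mark the corresponding end of the earlier comparator, and call the other channel its *partner*. List each layer in the order of the marks on the preceding one. Number the remaining touched channels in order of first appearance.

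Given $m$ and $f$, the network is determined by:

- the marks, with at most $4^k$ choices;
- the orientation of each comparator, with at most $2^k$ choices;
- which partners are first appearances, with at most $2^k$ choices;
- the names of the other partners, of which there are $(k-f)-(m-2f)\le k-m/2$.

We claim that $m^{k-m/2}\le(3k/\log k)^k$. This is clear if $m\le\sqrt k$. Otherwise write $m=yk/\log k$. Then $m^{m/2}\ge2^{yk/4}$, and the claim follows from $y2^{-y/4}<3$.

There are at most $2k^2\le3^k$ pairs $(m,f)$, so $E(n,k)\le3^k\,16^k\,(3k/\log k)^k$. ∎

## 4 The reconstruction approach

If $B$ attains equality in Lemma 2, then so does every network of the same size that subsumes $B$. We show that a further disjointness condition on $B$ forces the two networks to be almost identical.

### 4.1 Separated networks

Fix a graded network. Starting at a wire $u$, leave every comparator by its maximum output, and let $\operatorname{top}(u)$ be the channel at which this path ends.

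The wires with top $j$ form a binary tree, the *tree of $j$*, in which the children of $g^+$ are the inputs of $g$. All its wires have level $\ell(j)$. Its *leaves* are input wires of the network if $\ell(j)=0$, and minimum outputs otherwise. A wire of the tree carries 1 exactly when some leaf below it does, where a leaf counts as below itself. Two distinct leaves of a tree *meet* at the unique comparator that has them below different inputs.

The *arc* of a comparator $g$ is the pair $(\operatorname{top}(g^-),\operatorname{top}(g^+))$. It goes from a channel of some level $s+1$ to a channel of level $s$.

We attach a set $V(u)$ of channels to every wire. For the input wires of the network it is empty. If $g$ has inputs $a$ and $b$, then
$$V(g^+)=V(a)\cup V(b),\qquad V(g^-)=V(a)\cup V(b)\cup\{\operatorname{top}(g^+)\}.$$
All members of $V(u)$ have level less than $\ell(u)$.

**Definition 3 (separated network).** A graded network is *separated* if $V(a)\cap V(b)=\emptyset$ for the two inputs $a,b$ of every comparator.

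For example, $(1,2);(3,4);(1,3)$ is separated, since the inputs of its last comparator have the sets $\{2\}$ and $\{4\}$. Its arcs are $(3,2)$, $(3,4)$ and $(1,3)$. The network $(1,2);(2,3);(1,2)$ is graded but not separated, since both sets equal $\{3\}$.

**Lemma 4.** *Let $B$ be separated, let $i$ be a channel of level $s$, and let $i\in T\in\mathsf{outputs}(B)$. Then $|T|\ge2^s$. If $|T|=2^s$, the following hold.*

*(a) If $s\ge1$, then $T$ has exactly one channel $j\neq i$ of level at least $s-1$, and $(i,j)$ is an arc of $B$.*

*(b) If $s\ge2$, then $T$ has exactly two channels $y,y'$ of level $s-2$. Moreover, $B$ has comparators $g,g',h$ with arcs $(j,y),(j,y'),(i,j)$ such that $g^-$ and $g'^-$ meet at $h$.*

*Proof.* Fix an input that produces $T$. We claim that if a wire $u$ carries 1, then $T\cap V(u)$ contains at least $2^{\ell(u)-1-r}$ channels of level $r$, for each $0\le r<\ell(u)$.

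We use induction along the network. The claim is vacuous for input wires. If $g^+$ carries 1, then so does an input of $g$, and the claim is inherited. If $g^-$ carries 1, then so do $g^+$ and both inputs of $g$. The channel $\operatorname{top}(g^+)$ settles the case $r=\ell(g^-)-1$. For smaller $r$, the contributions of the two inputs add, because their sets are disjoint.

Taking $u=i$ gives $|T|\ge1+\sum_{r<s}2^{s-1-r}=2^s$. If equality holds, all these counts are exact and $T$ has no other members. This proves the numerical statements in (a) and (b).

If $s\ge1$, some leaf $h^-$ in the tree of $i$ carries 1. Then $\operatorname{top}(h^+)$ lies in $T$ and has level $s-1$, so it is $j$. If $s\ge2$, there are leaves $g^-$ and $g'^-$ carrying 1 below the two inputs of $h$. The channels $\operatorname{top}(g^+)$ and $\operatorname{top}(g'^+)$ lie in $T$ and have level $s-2$. They are distinct by separation at $h$, so they are $y$ and $y'$. ∎

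### 4.2 Recovering a network from its smallest outputs

**Theorem 1.** *Let $B$ be a separated network of size $k$, and let $A\preceq B$ have size at most $k$. Then $A$ is graded and has size $k$. After renaming the channels of $A$, there is a bijection between the comparators of $A$ and those of $B$ that preserves levels, arcs and all trees of positive level.*

The exception for level 0 is necessary: the network $(1,2);(3,4);(2,4)$ subsumes the separated network $(1,2);(2,3);(3,4)$.

*Proof.* Rename the channels so that $\mathsf{outputs}(A)\subseteq\mathsf{outputs}(B)$. By Lemma 4, $\mu_A(i)\ge2^{\ell_B(i)}$ for every channel $i$. The product of the right-hand sides is $2^k$. By Lemma 2, $A$ has size $k$, it is graded, and $\mu_A=2^{\ell_A}$ on all its wires. Moreover, each channel has the same level in both networks.

*Step 1: every arc of $A$ is an arc of $B$.* Let the comparator $h$ of $A$ have arc $(i,j)$, and put $s=\ell(i)$. Some input with $2^s$ ones puts 1 on $h^-$. The resulting output contains $i$ and $j$, and it is also an output of $B$. Now apply Lemma 4(a).

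*Step 2: leaves meet in the same way.* Suppose that leaves $g^-$ and $g'^-$ of $A$ meet at $h$. Let $g,g',h$ have arcs $(j,y),(j,y'),(i,j)$, and put $s=\ell(i)\ge2$. We show that $y\ne y'$ and that $B$ has three comparators with these arcs that are related in the same way.

Choose one leaf below each input of $g$ and one below each input of $g'$. These leaves have level $s-2$. For each distinct leaf chosen, take an input with $2^{s-2}$ ones that puts 1 on it, and let $x$ be the union of these inputs. Then $x$ puts 1 on $g^-$ and $g'^-$, and hence on $h^-$. Since $\mu_A(h^-)=2^s$, the four leaves are distinct and $|x|=2^s$.

Let $T$ be the output of $A$ on $x$. It contains $i$ and $j$. By Lemma 4, it has exactly four channels of level at least $s-2$, two of which have level $s-2$.

The wires of $A$ of level at least $s-2$ form a network of their own. Its inputs are the leaves of level $s-2$, and its outputs are the channels of level at least $s-2$. This network preserves the number of ones, so our four leaves are the only leaves of level $s-2$ that carry 1. Their tops are $y,y,y',y'$. Thus $\{y,y'\}$ is the set of channels of level $s-2$ in $T$. It follows that $y\ne y'$, and Lemma 4(b) supplies the required comparators of $B$.

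*Step 3: the bijection.* If two comparators of $A$ had the same arc, their minimum outputs would be leaves of one tree, contradicting Step 2. So $A$ has $k$ distinct arcs. By Step 1 these are exactly the arcs of $B$, and we match comparators that have equal arcs.

Consider a tree of positive level. Its leaves correspond to the arcs leaving its root, and its comparators to the arcs entering its root. By Step 2, corresponding leaves meet at corresponding comparators. This determines the tree, because the set of leaves below a comparator is the union of the pairs that meet there. ∎

The *level word* of a graded network is the sequence of the levels of its comparators.

**Lemma 5.** *Fix $m\le n$ and a word of length $k$. A network $A$ of size at most $k$ subsumes at most $m^{k+2m}$ standard separated networks that have this level word and touch only channels among $1,\ldots,m$.*

*Proof.* Let $B$ be one of these networks. It has at most $m$ comparators of each level $s$, since each of them increases the number of channels of level greater than $s$, and this number never decreases.

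By Theorem 1, the circuit of $B$ is obtained from that of $A$ by choosing where the maximum outputs of the level-0 comparators lead. Each leads to another level-0 comparator or to an output. This leaves at most $m^m$ circuits.

Given the circuit, choose for each position in the word a comparator of the prescribed level, in at most $m^k$ ways. Then choose channels for the input wires that enter comparators, in at most $m^m$ ways. These choices determine a standard network. ∎

## 5 Building many separated networks

In view of Lemma 5, we want $m^{2k}2^{-O(k)}$ separated networks on $m$ channels with a common level word, where $k$ has order $m\log m$. Most comparators must therefore be chosen within a level that holds a constant fraction of the channels. Pairing all channels as early as possible would spread them over too many levels. We keep them together by opening a new level only once in slightly more than two rounds.

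### 5.1 A schedule for the levels

Fix $0<\varepsilon<\frac18$ and put $v=2+\varepsilon$. As $\lambda\to1$, the ratio $(\lambda-\lambda^v)/(1-\lambda)$ tends to $v-1>1$. So we can fix $\lambda\in(0,1)$ and $\eta>0$ with
$$\lambda-\lambda^v\ge(1+\eta)(1-\lambda).\tag{1}$$
Implied constants in this section depend only on $\varepsilon$.

For a large integer $m$, let $J=O(\log\log m)$ be the least integer with $\lambda^J\le(\log m)^{-3}$, and put
$$L=\left\lfloor\left(\tfrac14-\tfrac\varepsilon2\right)\log m\right\rfloor,\qquad d=\lceil vL\rceil+J,\qquad p=\frac m{\log^2m},\qquad m_s=m-(s+1)p.$$
Let $\psi(x)=\max(0,1-\lambda^x)$ and $\varphi(x)=\psi(\min(x,J))$. For $0\le s<L$ define
$$F_s(t)=\lfloor m_s\,\varphi(t-vs)\rfloor,\qquad q_{t,s}=F_s(t+1)-F_s(t),\qquad z_{t,s}=F_{s-1}(t)-F_s(t),$$
where $F_{-1}(t)=m$.

In round $t=0,\ldots,d-1$ we will place $q_{t,s}$ comparators of level $s$. Exactly $z_{t,s}$ of the $m$ channels then have level $s$ at the start of round $t$.

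**Lemma 6.** *For all sufficiently large $m$:*

*(a) for each $s$, the rounds with $q_{t,s}>0$ lie among $J+1$ consecutive rounds;*

*(b) $\sum_{t,s}q_{t,s}\ge(\frac14-\varepsilon)m\log m$;*

*(c) if $q_{t,s}>0$, then $z_{t,s}\ge(2+\eta)q_{t,s}+2m^{1-\varepsilon}$;*

*(d) $\sum q_{t,s}\log(m/q_{t,s})=O(m\log m)$, where the sum is over the nonzero $q_{t,s}$.*

*Proof.* Write $x=t-vs$ and $q=q_{t,s}$. If $q>0$, then $-1<x<J$, which proves (a). For each $s$ we have $\sum_tq_{t,s}=\lfloor m_s(1-\lambda^J)\rfloor=(1-o(1))m$, uniformly in $s$. This proves (b).

Now let $q>0$ and put $\Delta=\psi(x+1)-\psi(x)$. Then $q\le m_s\Delta+1$ and $\Delta\le\lambda^x(1-\lambda)$. By (1),
$$\psi(x+v)-\psi(x)=\Delta+\lambda^x(\lambda-\lambda^v)\ge(2+\eta)\Delta.$$
We also have $\varphi(x)=\psi(x)$, $\varphi(x+v)\ge\psi(x+v)-\lambda^J$ and $\varphi(x+v)\ge1-\lambda$. Therefore
$$\begin{aligned}z_{t,s}&\ge p\,\varphi(x+v)+m_s\bigl(\varphi(x+v)-\varphi(x)\bigr)-1\\&\ge p(1-\lambda)-m\lambda^J+(2+\eta)(q-1)-1.\end{aligned}$$
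Since $p(1-\lambda)-m\lambda^J=\Omega(m/\log^2m)$, this proves (c).

Finally, $q\le m\lambda^x+1\le2m\lambda^x$, because $m\lambda^J\ge1$. The inequality $y\log(1/y)\le2\sqrt y$ for $0<y\le1$ gives $q\log(m/q)\le2m\sqrt{2\lambda^x}$. For each $s$, these bounds form a geometric series with sum $O(m)$. This proves (d). ∎

### 5.2 Placing the comparators

We follow the schedule on channels $1,\ldots,m$, taking the levels in increasing order within each round and adding one standard comparator at a time. When a comparator of level $s$ is due, a channel is *available* if it has level $s$ and has not been used in the current round. We only join available channels, so each round is a layer.

**Lemma 7.** *Let $m$ be sufficiently large. Suppose that the network built so far is separated and that a comparator of level $s$ is due in round $t$. Then at least $(\eta q_{t,s})^2/2$ choices of this comparator keep the network separated.*

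*Proof.* Joining available channels $j$ and $j'$ merges their trees. The effect on the existing sets $V(u)$ is to identify $j$ with $j'$. The network remains separated if, before the addition,

1. $V(j)\cap V(j')=\emptyset$, and
2. no channel $i$ has both $j$ and $j'$ in $V(i)$.

The first condition handles the new comparator, since $V(j)$ and $V(j')$ contain no channel of level $s$. The second handles each old comparator $g$, since the sets of both its inputs are contained in $V(\operatorname{top}(g^+))$.

Fix $j$. We count the channels $j'$ of level $s$ that violate a condition. Observe that $y\in V(i)$ exactly when some comparator $g$ in the tree of $y$ has a directed path from $g^-$ to $i$. By Lemma 6(a), every tree has fewer than $2^{J+1}$ comparators. Also, a comparator in the last $r$ layers reaches at most $2^r$ channels, and a channel is reached by fewer than $2^r$ comparators of those layers.

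Thus $|V(j)|\le2^d$, and each member of $V(j)$ lies in $V(j')$ for at most $2^{J+1}2^d$ channels $j'$. So at most $2^{2d+J+1}$ channels violate the first condition.

By Lemma 6(a), all comparators of level $s$ lie in the last $J+1$ rounds, counting the current one. Hence $j\in V(i)$ for at most $2^{2J+2}$ channels $i$, and each $V(i)$ has at most $2^{J+1}$ members of level $s$. So at most $2^{3J+3}$ channels violate the second condition.

We have $2d\le(1-\frac32\varepsilon)\log m+O(\log\log m)$, so the two counts sum to less than $m^{1-\varepsilon}$. By Lemma 6(c), at least $\eta q_{t,s}+2m^{1-\varepsilon}$ channels are available. Each of them therefore has at least $\eta q_{t,s}$ admissible partners. ∎

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, whenever $2\le k\le(\frac14-\varepsilon)n\log n$,*
$$\left(\frac{ck}{\log k}\right)^k\le|R^n_k|\le E(n,k)\le\left(\frac{144\,k}{\log k}\right)^k.$$
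*The lower bound holds for every $k$-cover.*

*Proof.* By Lemmas 1 and 3, it remains to prove the lower bound for a $k$-cover. We may assume that $\varepsilon<\frac18$. We may also assume that $k$ is large, since decreasing $c$ makes the bound trivial for bounded $k$.

Let $m$ be the least integer with $(\frac14-\varepsilon)m\log m\ge k$. Then $m\le n$, $m\log m=O(k)$ and $m=\Omega(k/\log k)$. By Lemma 6(b), we can follow the schedule until exactly $k$ comparators have been placed. All resulting networks have the same level word.

Let $q(r)$ be the value of $q_{t,s}$ when the $r$-th comparator is placed. By Lemmas 7 and 6(d), the number of separated networks obtained is at least
$$\prod_{r=1}^k\frac{\eta^2q(r)^2}{2}\ge m^{2k}\,2^{-O(k)}.$$
By Lemma 5, a $k$-cover has at least $m^{k-2m}2^{-O(k)}$ members. Since $m^{2m}=2^{O(k)}$, the theorem follows. ∎

## 6 The random network approach

For larger $k$, the count of conflicts in Lemma 7 exceeds the number of channels. We now use a less precise argument that reaches further. A network of size well below $n\log n$ has many small outputs, and a random network is unlikely to have all of them among its own.

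**Lemma 8.** *Fix $0<\varepsilon<1$ and $\beta>0$. For large $n$ there is a random $n$-channel network $B$ of size at most $\beta n\log n$ such that*
$$\Pr[A\preceq B]\le2^{-\Omega(n\log^2n)}$$
*for every network $A$ of size at most $(1-\varepsilon)n\log n$. The implied constant depends only on $\varepsilon$ and $\beta$.*

*Proof.* Put $\delta=\varepsilon/2$, $b=\lceil4/\delta\rceil$ and $d=\lfloor\gamma\log n\rfloor$, where $\gamma>0$ satisfies $\gamma b\le\beta$ and $2\gamma\log b\le\delta/2$.

The network $B$ has $d$ independent stages. Each stage lists the channels in uniformly random order and cuts the list into $\lceil n/b\rceil$ blocks of at most $b$ channels. It sorts each block by a standard network, using at most $nb$ comparators in total.

It suffices to bound the probability that $\mathsf{outputs}(A)\subseteq\mathsf{outputs}(B)$, since summing over the $n!$ renamings of $A$ does not affect the form of the bound.

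Let $I$ be the set of channels with $\mu_A(i)\le n^{1-\delta}$. Then $|I|\ge\delta n$. Otherwise $\sum_i\log\mu_A(i)>(1-\delta)^2n\log n>(1-\varepsilon)n\log n$, contradicting Lemma 2. For each $i\in I$, fix an output $T_i$ of $A$ with $i\in T_i$ and $|T_i|\le n^{1-\delta}$.

Let $D_t(j)$ be the set of output channels that can be reached from channel $j$ after stage $t$, by moving within a block at each later stage. It has at most $b^d$ members, and each output channel lies in $D_t(j)$ for at most $b^d$ channels $j$. Call an ordered pair $(j,j')$ of distinct channels *linked at time $t$* if
$$T_i\cap D_t(j')\ne\emptyset\quad\text{for some }i\in I\cap D_t(j).$$
This relation depends only on the stages after $t$. Each $j$ is linked to at most $b^{2d}n^{1-\delta}\le n^{1-\delta/2}$ channels $j'$.

*Containment forces many linked pairs.* Suppose that each $T_i$ is the output of $B$ on some input $x^i$. Call $j$ *marked at time $t$* if, for some $i\in I\cap D_t(j)$, it carries 1 after stage $t$ on input $x^i$. All members of $I$ are marked at time $d$.

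Consider a block of stage $t$ with $a\ge1$ channels marked at time $t$. Let $j$ be the least of them, with witness $i$. The block is sorted, so all $a$ marked channels carry 1 on the same input $x^i$. This has two consequences.

- For every other marked channel $j'$ of the block, the 1 on $j'$ ends in $T_i\cap D_t(j')$. So $(j,j')$ is linked at time $t$.
- At least $a$ channels of the block carry 1 on input $x^i$ before the stage. All of them can reach $i$, so they are marked at time $t-1$.

By the second point, at least $\delta n$ channels are marked at every time. By the first, the number of blocks of stage $t$ that contain a pair linked at time $t$ is at least
$$\frac{\delta n-\lceil n/b\rceil}{b}\ge r:=\left\lceil\frac{\delta n}{2b}\right\rceil.$$

*Many linked pairs are unlikely.* Condition on the stages after $t$. There are at most $3^n$ ways to select $r$ blocks and an ordered pair of list positions in each. Reveal the channels in these positions pair by pair. Each pair is linked with conditional probability at most $n^{1-\delta/2}/(n-2r)\le2n^{-\delta/2}$.

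So stage $t$ has $r$ blocks containing a linked pair with probability at most $3^n(2n^{-\delta/2})^r=2^{-\Omega(n\log n)}$. Multiplying these conditional bounds for $t=d,\ldots,1$ proves the lemma. ∎

**Theorem 3.** *For every $0<\varepsilon<1$ there are $c>0$ and $k_0$ such that, whenever $k_0\le k\le(1-\varepsilon)n\log n$,*
$$k^{ck}\le|R^n_k|\le k^k.$$
*The lower bound holds for every $k$-cover.*

*Proof.* The upper bound follows from Lemma 3. If $k\le\frac15n\log n$, the lower bound follows from Theorem 2. Otherwise take $B$ from Lemma 8 with $\beta=\frac15$, and pad it to size $k$ by repeating its last comparator. Some member of a $k$-cover always subsumes $B$, so the cover has $2^{\Omega(n\log^2n)}=k^{\Omega(k)}$ members. ∎

For bounded depth, the same argument gives the exact leading term. Let $P(n,d)$ be the number of $\preceq$-minimal classes among the $n$-channel networks of depth at most $d$.

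**Theorem 4.** *For fixed $d\ge2$ and even $n$, we have $\log P(n,d)=(\frac d2-1)\,n\log n+O(n)$.*

*Proof.* If $A$ has depth at most $d$, then $\mu_A(i)\le2^d$ for every $i$, since the largest value of $\mu$ at most doubles in each layer. Repeat the proof of Lemma 8 with $d$ stages, $b=2$, and $I$ the set of all channels. Each channel is now linked to at most $8^d$ others. If containment holds, every channel is marked at every time, so every block is a linked pair in one of its two orders.

At most $2^n8^{dn/2}$ perfect matchings have this property, out of $(n-1)!!=n^{n/2}2^{-O(n)}$. Therefore $\Pr[A\preceq B]\le n!\,n^{-dn/2}\,2^{O(n)}$. Since $B$ is always subsumed by a member of a minimal class, the lower bound follows.

For the upper bound, the first two layers of a network form disjoint paths and cycles on the channels, as in [7]. If we number the channels consecutively along these, the two layers can be described with $O(n)$ bits. Each further layer can be chosen in at most $3^nn^{n/2}$ ways. ∎

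## 7 The cost of generate-and-prune

The algorithm stops at $k=S(n)$, where $\log n!\le S(n)=O(n\log n)$ by [11] and [1].

**Corollary 1.** *As $n\to\infty$,*
$$\left(\tfrac14-o(1)\right)n\log^2n\;\le\;\log\max_{k\le S(n)}|R^n_k|\;\le\;(1+o(1))\,S(n)\log n.$$
*Generate-and-prune, with the sets $R^n_k$ stored explicitly, takes time and space $2^{\Theta(n\log^2n)}$.*

*Proof.* For the lower bound, apply Theorem 2 with $k=\lfloor(\frac14-\varepsilon)n\log n\rfloor$ and arbitrarily small $\varepsilon$. For the upper bound, apply Lemma 3 and note that $k/\log k=O(n)$ for $2\le k\le S(n)$. The number of subsumption tests is polynomial in $n$ and $\max_k|R^n_k|$, and a brute-force test takes time $2^{O(n\log n)}$. ∎

The lower bound counts survivors, so it is independent of how subsumption is tested. Because it holds for all covers, it also withstands two standard refinements.

The first is to skip redundant comparators, as in [6]. The proof of Lemma 1 then shows that the sets kept in steps $0,\ldots,k$ together form a $k$-cover: if the required comparator is redundant, $A$ itself already subsumes $B;g$. This changes the bound on the peak by a factor of at most $k+1$.

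The second is to allow complementation of the outputs, as in [10, 12]. Reversing every comparator of a network complements its output set. Adding the reversed networks therefore gives a cover of at most twice the size.

The bounds do not apply to arbitrary complete sets of filters in the sense of [6], since a single prefix of an optimal sorting network is such a set. Nor do they apply to methods that discard a prefix by bounding the cost of completing it, such as the SAT phase of [6] or Harder's algorithm [10]. They are asymptotic, and their constants give no useful prediction for the values of $n$ within computational reach.

## 8 Conclusions

For $2\le k\le(\frac14-\varepsilon)n\log n$, the networks that survive pruning and the networks counted up to isomorphism both number $\Theta(k/\log k)^k$. The number of survivors remains $k^{\Theta(k)}$ for large $k$ up to $(1-\varepsilon)n\log n$, and its peak is $2^{\Theta(n\log^2n)}$. We have not determined the constant in this last exponent, nor whether the sharper estimate continues beyond $\frac14n\log n$.
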